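# Real replicas of restricted Boltzmann machines: exact free energy, replica symmetry and the threshold for universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-quenched free energy $(nN)^{-1}\ln\mathbb E Z^n$ of a restricted Boltzmann machine connects its quenched free energy ($n\to0$) to its annealed one ($n=1$). We compute its thermodynamic limit for every real $n>0$, every load and every temperature, both for Gaussian and for Boolean weights. For $n\le1$ the limit is a variational formula of Parisi type.

We then determine when two common approximations are exact. With Gaussian weights, replica symmetry holds at all loads and temperatures as soon as $n\ge1/2$. Boolean and Gaussian weights give the same limit throughout the phase diagram if and only if $n\ge2/3$.

Finally, we find the exact exponential rate of the upper tail of the free energy at every level below the annealed value. For $\beta\ge1$ this is the entire upper tail.

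## I. Introduction: real replicas in brief

Consider a restricted Boltzmann machine (RBM) with $N$ Ising visible units and $P\simeq\alpha N$ Gaussian hidden units. Integrating out the hidden layer gives a Hopfield network whose patterns are the weights. Agliari, Barra and Tirozzi [1] studied this machine with Boolean and with Gaussian weights. Their route to the free energy passes through the moments $\mathbb EZ^n$ of real order $n$, which they evaluate under the assumption of replica symmetry. They also argue that the noise due to non-retrieved patterns is the same for both kinds of weights. This leaves three questions. What is the true limit of the moments? When is replica symmetry correct? When do the two machines agree?

The quenched endpoint was solved recently. Ali, Boursier, Chen, Ho, Issa and Mourrat [2] identified the limit at $n=0$ for both kinds of weights and showed that the two limits can differ; see also [3,4]. At non-integer $n$, the Hopfield model and its relatives have been studied by the replica method [5–8]. For Sherrington–Kirkpatrick models, whose covariance is convex, real moments were computed by Talagrand [9], and upper deviations of the ground state are treated in [10]. Those arguments use a convexity which the bipartite RBM lacks. The comparison of Boolean and Gaussian disorder on the exponential scale has a counterpart for the largest eigenvalue of a random matrix [11].

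We answer the three questions as follows.

- *RBMs with Gaussian weights.* We obtain the limit for all $n>0$ (Theorems 1 and 2). For $n\ge1/2$ it is replica symmetric, however deep the machine is in the non-ergodic region.

- *RBMs with Boolean weights.* The formula contains a signal carried by an arbitrary finite number of patterns (Theorem 3). For $n\ge2/3$ the signal never raises the free energy, while for every $n<2/3$ it does so at some load and temperature (Theorem 4).

For both machines we also obtain the rate function of upper deviations (Theorem 5). This refines the self-averaging theorem of [1] to the exponential scale.

Several ideas are borrowed. The separation of finitely many Boolean patterns from a Gaussian background follows [2]. So does the restriction to magnetization slices and spheres, on which a symmetry group acts transitively; that mechanism originates in the works cited there as references 7, 18, 26 and 34. We claim no originality for it, but we prove in full the version needed for real moments. The adaptive choice of interpolation paths is due to Barbier and Macris [12].

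*Summary of the paper:* Sec. II explains the meaning of $n$. Secs. III and IV treat the two machines. Sec. V compares them and describes rare samples, and Sec. VI concludes. The longer proofs are in the Appendices.

## II. A quick overview on partial annealing

This section is informal and is not used in the proofs.

Neurons evolve much faster than synapses. Suppose the neurons equilibrate at inverse temperature $\beta$, while the weights move slowly in the resulting free energy at inverse temperature $n\beta$. The stationary law of the weights is then their prior multiplied by $Z^n$, and $\mathbb EZ^n$ is the partition function of the whole system [5,6]. Thus $n$ is a ratio of temperatures, and it is natural to let it take real values.

The same tilt selects the rare weights whose free energy is atypically large. These can arise in two ways. The excess may be spread over all hidden units, in which case only the variance of the weights matters. Or a few hidden units may take values of order $\sqrt N$, in which case the full law of the weights matters. The competition between this noise and this signal is the subject of Sec. V.

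## III. Restricted Boltzmann machines with Gaussian weights

### A. Preliminary definitions

**Definition 1.** Let $\alpha,\beta>0$ and $P/N\to\alpha$. The weights $\xi_i^\mu$ are independent, and either all standard Gaussian or all uniform on $\{\pm1\}$. With $d\gamma$ the standard Gaussian measure on $\mathbb R^P$, set
$$
Z=2^{-N}\sum_{\sigma\in\{\pm1\}^N}\int d\gamma(z)\,e^{\sqrt{\beta/N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu}
=2^{-N}\sum_\sigma e^{\frac{\beta}{2N}\sum_\mu(\xi^\mu\cdot\sigma)^2},
$$
$$
A_N=\frac1N\ln Z,\qquad \phi_N(n)=\frac1{nN}\ln\mathbb EZ^n .
$$
The limits of $\phi_N(n)$ are denoted by $\phi^G(n)$ and $\phi^B(n)$. The annealed free energy is $A^A=-\frac\alpha2\ln(1-\beta)$ for $\beta<1$, and $A^A=+\infty$ otherwise. Adding $\ln2$ gives the normalization of [1].

Let $S=N^{-1/2}\sum_i\xi_i^1$. Keeping one configuration gives $\mathbb EZ^n\ge2^{-nN}(\mathbb Ee^{n\beta S^2/2})^P$. By the central limit theorem and Fatou's lemma, both limits are $+\infty$ when $n\beta\ge1$. If $n\beta<1$, bounding $Z$ by the maximum over $\sigma$ gives
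$$
\mathbb EZ^n\le2^N(1-n\beta)^{-P/2}.\tag{1}
$$
Accordingly, **we assume $n\beta<1$ in all statements about $\phi^G$ and $\phi^B$.**

**Definition 2.** For $0\le n\le1$, let $\mathcal M_n$ be the set of nondecreasing right-continuous functions $\zeta:[0,1]\to[n,1]$ that equal $1$ near $1$. Put
$$
D(x)=\int_x^1\zeta,\qquad
\mathcal E(\zeta)=\frac12\int_0^1\Big(\frac1{D(x)}-\frac1{1-x}\Big)dx .
$$
For $\rho>0$, put $R(\rho)=\frac12(1-\rho+\ln\rho)$ and $c=\alpha\beta\rho$. Let $\Phi_\zeta$ solve the Parisi equation
$$
\partial_x\Phi_\zeta+\frac c2\big[\partial_h^2\Phi_\zeta+\zeta(x)(\partial_h\Phi_\zeta)^2\big]=0,\qquad\Phi_\zeta(1,h)=\ln\cosh h .
$$

We use the Auffinger–Chen representation [13]. With $W$ a Brownian motion,
$$
\Phi_\zeta(0,h)=\max_{|u|\le1}\mathbb E\Big[\ln\cosh\Big(h+c\int_0^1\zeta u\,dx+\sqrt c\,W_1\Big)-\frac c2\int_0^1\zeta u^2dx\Big],\tag{2}
$$
where $u$ is progressively measurable. A maximizer is the martingale $u_x=\partial_h\Phi_\zeta(x,X_x)$, where $dX=c\zeta u\,dx+\sqrt c\,dW$ and $X_0=h$. It follows that $\Phi_\zeta(0,h)$ is jointly convex in $(\zeta,h)$ and Lipschitz in $\zeta$ for the $L^1$ norm. The functional $\mathcal E$ is convex and decreasing in $\zeta$.

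**Definition 3.** With $g$ standard Gaussian, $p\ge0$ and $q\in[0,1]$, set
$$
\psi(p)=\frac1n\ln\mathbb E\cosh^n(\sqrt p\,g)-\frac p2,\qquad
Q(p)=\frac{\mathbb E[\cosh^n(\sqrt p\,g)\tanh^2(\sqrt p\,g)]}{\mathbb E\cosh^n(\sqrt p\,g)},
$$
$$
d_0=1-\beta+(1-n)\beta q,\qquad d_1=1-\beta+\beta q,\qquad
G(q)=-\frac{\ln d_0+(n-1)\ln d_1}{2n}.
$$
The replica symmetric functional, defined when $d_0,d_1>0$, is
$$
\mathcal R(q,p)=\psi(p)+\frac{1-n}2\,pq+\alpha G(q).
$$

Gaussian integration by parts gives $\psi'=\frac{n-1}2Q$. The function $Q$ increases strictly from $0$ to $1$, because the tilted law of $|\sqrt p\,g|$ increases in the likelihood-ratio order. Also $Q'(0)=1$.

### B. Main results

**Theorem 1.** *For $0<n\le1$ the limit $\phi^G(n)$ exists, and*
$$
\phi^G(n)=\sup_{\rho>0}\ \inf_{\zeta\in\mathcal M_n}\big\{\alpha R(\rho)+\Phi_\zeta(0,0)+\alpha\mathcal E(\zeta)\big\}.\tag{3}
$$

Replica symmetry corresponds to the choice $\zeta=n$ on $[0,x)$ and $\zeta=1$ on $[x,1]$. For this choice the braces in (3) equal
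$$
U(\rho,x)=\alpha R(\rho)+\frac c2+\psi(cx)+\frac\alpha{2n}\Big[\ln\big(1-(1-n)x\big)-(1-n)\ln(1-x)\Big].\tag{4}
$$

**Theorem 2.** *Replica symmetry is exact for all $n\ge1/2$, in the following sense.*

*(a) Let $1/2\le n<1$. If $\beta(1+\sqrt\alpha)\le1$, then $\phi^G(n)=A^A$. Otherwise the equations*
$$
q=Q(p),\qquad p=\frac{\alpha\beta^2q}{d_0\,d_1}\tag{5}
$$
*have exactly one solution with $q,d_0,d_1>0$, and $\phi^G(n)=\mathcal R(q,p)<A^A$.*

*(b) For real $n>1$ the limit exists, and $\phi^G(n)=\max_{0\le q\le1}\inf_{p\ge0}\mathcal R(q,p)$.*

Theorem 1 is proved in Appendix B, and Theorem 2 in Appendices C and D.

## IV. Restricted Boltzmann machines with Boolean weights

### A. Preliminary definitions

**Definition 4.** For $k\ge0$, $y\in\mathbb R^k$ and $\varepsilon\in\{\pm1\}^k$, the signal is $h_y(\varepsilon)=\sqrt\beta\,y\cdot\varepsilon$. A *sector* is a triple $s=(\rho,y,\pi)$, where $\pi$ is a probability law for $(\varepsilon,\sigma)\in\{\pm1\}^k\times\{\pm1\}$. Its cost $\mathcal K(s)$ is the relative entropy of the $\varepsilon$-marginal of $\pi$ with respect to the uniform law. Put
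$$
\Gamma_\pi(\zeta)=\inf_{\lambda:\{\pm1\}^k\to\mathbb R}\mathbb E_\pi\big[\Phi_\zeta(0,\lambda(\varepsilon))-\lambda(\varepsilon)\sigma\big],\qquad
W_n(c,\pi)=\inf_{\zeta\in\mathcal M_n}\big\{\Gamma_\pi(\zeta)+\alpha\mathcal E(\zeta)\big\},
$$
$$
V_n(s)=\alpha R(\rho)-\tfrac12|y|^2+\mathbb E_\pi[h_y(\varepsilon)\sigma]+W_n(\alpha\beta\rho,\pi).
$$

In a sector, $k$ hidden units take the values $\sqrt N\,y$ and the others have mean square $\rho$. The law $\pi$ records the joint statistics of the $k$ selected patterns and the visible layer.

We write $Z[A]$ for the partition function restricted to a set $A$ of pairs $(\sigma,z)$. We split $z=(z',z'')$, with $z'\in\mathbb R^k$.

### B. Preliminary results

**Proposition 1.** *Fix $k\ge0$ and labels $\varepsilon_1,\dots,\varepsilon_N\in\{\pm1\}^k$. Let $\Sigma\neq\emptyset$ be the set of $\sigma$ for which the pairs $(\varepsilon_i,\sigma_i)$ have empirical law $\pi$. With $z$ uniform on the sphere $|z|^2=P$ and $g_{i\mu}$ independent standard Gaussians, set*
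$$
Z_{c,\pi}=2^{-N}\sum_{\sigma\in\Sigma}\mathbb E_z\,e^{\sqrt{c/P}\sum g_{i\mu}\sigma_iz_\mu}.
$$
*Then $N^{-1}\ln\mathbb EZ_{c,\pi}^n=nW_n(c,\pi)+o(1)$, uniformly in $n\in[0,1]$, in $\pi$ and in bounded $c\ge0$. The function $nW_n(c,\pi)$ is jointly continuous. It is convex and continuously differentiable in $n\in[0,1]$.*

The proof is in Appendix A. The next two lemmas connect this model to the RBM.

**Lemma 1.** *For both kinds of weights and $0<n<1/\beta$,*
$$
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\ln\mathbb E\,Z\big[|z|^2>LN\big]^n=-\infty .
$$

**Proof.** Choose $\epsilon>0$ with $n\beta<1-\epsilon$. Inserting $e^{\epsilon(|z|^2-LN)/2}$ bounds the restricted partition function by $e^{-\epsilon LN/2}(1-\epsilon)^{-P/2}$ times the full one at inverse temperature $\beta/(1-\epsilon)$. Now apply (1). ∎

**Lemma 2.** *Freeze the first $k$ patterns, and suppose that $|z|^2\le LN$ on a set $A$ of positive measure.*

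*(a) Suppose also that $\|z''\|_\infty\le\tau\sqrt N$ on $A$, with $\tau\le1$. Changing the remaining patterns from Boolean to Gaussian changes $N^{-1}\ln\mathbb EZ[A]^n$ by at most $CL\tau$. The constant $C$ depends only on $\beta$ and on an upper bound for $n$.*

*(b) Suppose instead that $A$ is invariant under rotations of $z''$ and that the remaining patterns are Gaussian. Put $A^\circ=A\cap\{\|z''\|_\infty\le N^{1/4}\}$. Then $\mathbb EZ[A^\circ]^n=(1-o(1))\,\mathbb EZ[A]^n$.*

**Proof.** (a) Let each remaining weight be Gaussian with probability $t$ and Boolean otherwise, independently. View $f=Z[A]^n$ as a function of a single weight $w=\xi_i^\mu$, and put $T_{i\mu}=\sqrt{\beta/N}\,\sigma_iz_\mu$. With $\langle\cdot\rangle$ the Gibbs average on $A$, we have $|f'''|\le Cf\langle|T_{i\mu}|^3\rangle$.

Since $|T_{i\mu}|\le\sqrt\beta$, the quantity $f\langle|T_{i\mu}|^3\rangle$ changes by a factor at most $e^{C|w|}$ between $0$ and $w$. The two laws share their first two moments, so Taylor's formula gives
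$$
\Big|\frac d{dt}\mathbb Ef\Big|\le C\,\mathbb E\Big[f\sum_{i}\sum_{\mu>k}\langle|T_{i\mu}|^3\rangle\Big]\le CNL\tau\,\mathbb Ef .
$$
Integrating in $t$ proves (a).

(b) The law of the disorder is invariant under rotations of $z''$, so we may rotate $A^\circ$ by an independent Haar matrix. Each point of $A$ lies in the rotated set with probability $1-o(1)$, uniformly. The Gibbs mass of that set therefore tends to $1$ in probability, uniformly in the disorder. ∎

### C. Main result

**Theorem 3.** *For $0<n\le1$ the limit $\phi^B(n)$ exists. With $\varepsilon$ uniform on $\{\pm1\}^k$,*
$$
\phi^B(n)=\sup_{\rho>0,\ k\ge0,\ y\in\mathbb R^k}\ \inf_{\zeta\in\mathcal M_n}
\Big\{\alpha R(\rho)-\frac{|y|^2}2+\frac1n\ln\mathbb E\,e^{n\Phi_\zeta(0,h_y(\varepsilon))}+\alpha\mathcal E(\zeta)\Big\}.\tag{6}
$$

The proof is in Appendix B. The case $n>1$ is covered by Theorem 4.

**Remark 1.** The limits $n\downarrow0$ and $N\to\infty$ commute. Indeed, $\ln(1+Z[|z|^2\le LN])$ is convex and $\sqrt{\beta LN}$-Lipschitz in the weights, hence sub-Gaussian with variance proxy $O(LN)$ [18]. Together with Lemma 1, this gives $0\le\phi_N(n)-\mathbb EA_N\le Cn+o(1)$ for small $n$. Thus (3) and (6) tend to the quenched free energies identified in [2].

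## V. Signal, noise and rare samples

Taking $y=0$ in (6) gives $\phi^B\ge\phi^G$. We now determine for which $n$ the signal can make this inequality strict.

**Theorem 4.** *(a) If $n\ge2/3$, then $\phi^B(n)$ exists and equals $\phi^G(n)$, for all $\alpha>0$ and $\beta<1/n$. In particular, Theorem 2 then holds for Boolean weights.*

*(b) If $0<n<2/3$, then $\phi^B(n)>\phi^G(n)$ whenever $\beta>1$ is close enough to $1$ and $\alpha$ is small enough, depending on $n$ and $\beta$.*

**Proof.** (a) We first show that, at every finite size, $\mathbb EZ^n$ is no larger for Boolean weights than for Gaussian ones.

As a function of one weight $w$, the partition function is the Laplace transform of a positive measure. Let $\kappa_j=\partial_w^j\ln Z$ and $f=Z^n$. Then
$$
\frac{f''''}{nf}=\kappa_4+n(4\kappa_1\kappa_3+3\kappa_2^2)+6n^2\kappa_1^2\kappa_2+n^3\kappa_1^4 .
$$
The $\kappa_j$ are cumulants of a probability measure. Applying Cauchy–Schwarz to the centered variable and its centered square gives $\kappa_4\ge\kappa_3^2/\kappa_2-2\kappa_2^2$. Hence
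$$
\frac{f''''}{nf}\ge(3n-2)\kappa_2^2+\frac{(\kappa_3+2n\kappa_1\kappa_2)^2}{\kappa_2}\ge0 .
$$
Let $f_e$ be the even part of $f$. On $[0,\infty)$ the function $f_e'$ is convex and vanishes at $0$, so $f_e'(w)/w$ is nondecreasing. This means that $f_e$ is a convex function of $w^2$. By Jensen's inequality, $\mathbb Ef(g)\ge f_e(1)$. Replacing the weights one at a time proves the comparison.

For the reverse inequality, take $k=0$ and $A=\{|z|^2\le LN\}$. The Boolean partition function is at least $Z[A^\circ]$. By Lemma 2, the $n$-th moment of the latter is $e^{o(N)}$ times that of the Gaussian $Z[A]$. By Lemma 1 and $Z\ge1$, the restriction to $A$ does not change the exponential rate when $L$ is large.

(b) Dropping all patterns but one leaves a Curie–Weiss model. Hence, for every $\alpha$,
$$
\phi^B(n)\ge\max_h\Big[\ln\cosh h-\frac{h^2}{2\beta}\Big]=\Big(\frac34+o(1)\Big)(\beta-1)^2\qquad(\beta\downarrow1).
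$$
Choose $x<1$ with $3(1-n)x^2>1$. Theorem 1 gives $\phi^G(n)\le\sup_\rho U(\rho,x)$. Moreover $\alpha R(\rho)\le-(1-\alpha)c/(2\beta)-\frac\alpha2\ln\alpha$. The function $\psi$ is concave, with $\psi(p)=-\frac{1-n}4p^2+O(p^3)$. Therefore, as $\beta\downarrow1$,
$$
\limsup_{\alpha\downarrow0}\phi^G(n)\le\sup_{c\ge0}\Big[\frac c2\Big(1-\frac1\beta\Big)+\psi(cx)\Big]
=\frac{1+o(1)}{4(1-n)x^2}(\beta-1)^2 .
$$
This is below the Boolean lower bound by the choice of $x$. ∎

**Corollary 1.** *Let $\beta<1$ and $0<n<1$. For both kinds of weights, the $n$-quenched free energy equals $A^A$ if and only if $\beta\le1/(1+\sqrt\alpha)$.*

**Proof.** The function $n\mapsto n(\phi(n)-A^A)$ is convex on $[0,1]$ and vanishes at both ends. So it is either identically zero or negative on all of $(0,1)$. Theorems 2 and 4 decide the alternative at $n=2/3$. ∎

**Remark 2.** The finite-$n$ line $1/(1+\sqrt{\alpha/(1-n)})$ that appears in [1] should therefore be corrected. It results from using the $n\to0$ value of the hidden-layer term $G$ at finite $n$. Its limit at $n=0$ is unaffected.

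Moments alone do not determine tail probabilities, because competing sectors may make the rate function non-convex. The next theorem takes the Legendre transform inside each sector first.

**Theorem 5.** *For all $\alpha,\beta>0$ and every real $a<A^A$,*
$$
\lim_{N\to\infty}\frac1N\ln\mathbb P(A_N\ge a)=-\inf_s\Big\{\mathcal K(s)+\max_{0\le n\le1}n\big(a-V_n(s)\big)\Big\}.\tag{7}
$$
*The infimum runs over all sectors for Boolean weights, and over those with $k=0$ for Gaussian weights. For $\beta\ge1$ there is no restriction on $a$.*

The proof is in Appendix B.

## VI. Conclusions

The $n$-quenched free energy of the RBM is now known for all $n>0$ and both kinds of weights. For $n\ge2/3$, replica symmetry and universality hold together, and the free energy is given by scalar formulas. Below $2/3$ the Boolean signal can prevail over the noise. For Gaussian weights, replica symmetry persists at least down to $1/2$.

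Three questions remain open here. We do not claim that $1/2$ is sharp. We do not determine whether more than one pattern is ever needed in (6), although one suffices at $n=0$ [2]. For $\beta<1$, Theorem 5 does not cover levels at or above $A^A$.

## Appendix A. Proof of Proposition 1

We add a hierarchy of Gaussian fields whose exponents run from $n$ to $1$. Conditionally on the spins, the tilted law of the disorder is strongly log-concave, and by symmetry the conditioning is irrelevant. This makes the overlaps factorize. Two interpolation paths then give matching bounds.

Until stage v, fix $n\in(0,1)$ and $c>0$, and let the empirical laws converge to $\pi$.

### i. The interpolating system

Fix $K\ge3$, and put $\delta=(1-n)/K$ and $m_j=n+j\delta$ for $0\le j\le K$. Let $p=(p_l)_{0\le l<K}$ and $q=(q_l)_{0\le l<K}$ be nonnegative and nondecreasing. Write $\Delta p_j=p_j-p_{j-1}$ with $p_{-1}=0$, and likewise for $q$. With independent standard Gaussian vectors $\eta_j\in\mathbb R^N$ and $\eta_j'\in\mathbb R^P$, set
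$$
H=\sqrt{tc/P}\,\sum_{i,\mu}g_{i\mu}\sigma_iz_\mu+h\cdot\sigma+h'\cdot z,\qquad
h=\sum_{j<K}\sqrt{\Delta p_j}\,\eta_j,\quad h'=\sum_{j<K}\sqrt{\Delta q_j}\,\eta'_j .
$$
Level $j$ consists of $(\eta_j,\eta_j')$, and level $0$ also contains the matrix $g$. Let $\mathbb E_j$ average over level $j$, and let $\mathcal F_l$ be generated by the levels up to $l$.

For a nonnegative random variable $T$, define
$$
T_{K-1}=T,\qquad T_{j-1}=(\mathbb E_jT_j^{m_j})^{1/m_j},\qquad\mathcal N[T]=T_{-1}.
$$
The functional $\mathcal N$ is monotone, homogeneous, and multiplicative over factors that depend on disjoint sets of variables. Also $\mathcal N^n$ is subadditive, by Minkowski's inequality with exponents $m_j/n\ge1$.

Take $T=2^{-N}\sum_{\sigma\in\Sigma}\mathbb E_ze^H$ and $Y_j=\ln T_j$. With $\alpha_N=P/N$, define
$$
F(t,p,q)=\frac{Y_{-1}}N-\frac12\big(ct+p_{K-1}+\alpha_Nq_{K-1}\big).
$$
The quantity we want is $(nN)^{-1}\ln\mathbb EZ_{c,\pi}^n=F(1,0,0)+c/2$.

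From now on, $\mathbb E$ refers to the joint law of $\omega=(\sigma,z)$ and the Gaussian variables which has density
$$
e^{H-Y_{K-1}}\prod_{j<K}e^{m_j(Y_j-Y_{j-1})}=\exp\Big(H-\delta\sum_{0\le j<K}Y_j-nY_{-1}\Big)\tag{A1}
$$
with respect to the reference measures. Put $M_l=\mathbb E[z\mid\mathcal F_l]$ and
$$
r_l=\frac1N\mathbb E\big|\mathbb E[\sigma\mid\mathcal F_l]\big|^2,\qquad x_l=\frac1P\mathbb E|M_l|^2 .
$$
Both sequences belong to $\mathcal X=\{x:0\le x_0\le\dots\le x_{K-1}\le1\}$.

The recursion gives $\nabla_{\eta_j'}Y_l=\sqrt{\Delta q_j}\,M_l$ for $j\le l$, with analogous formulas for $\eta_j$ and $g$. Gaussian integration by parts in (A1) then yields
$$
\partial_{p_l}F=-\frac\delta2r_l,\qquad\partial_{q_l}F=-\frac{\alpha_N\delta}2x_l,\qquad
\partial_tF=-\frac{c\delta}2\sum_l\mathbb E\,\frac{\sigma\cdot\sigma^{(l)}}N\,\frac{z\cdot z^{(l)}}P.\tag{A2}
$$
Here $(\sigma^{(l)},z^{(l)})$ is a conditionally independent copy of $\omega$ given $\mathcal F_l$. Repeated integration by parts shows that, at fixed $N$, the function $F$ has bounded derivatives of all orders up to the boundary of its domain.

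### ii. Factorization of the overlaps

We claim that for fixed $\epsilon>0$ and large $N$,
$$
\Big|\partial_tF+\frac{c\delta}2\,r\cdot x\Big|\le\frac{4c}{\sqrt K}\qquad\text{whenever all }\Delta q_j\ge\epsilon.\tag{A3}
$$

Each $Y_j$ is convex in the Gaussian variables, by Hölder's inequality, and $H$ is linear in them. Given $\omega$, their density is therefore proportional to $e^{-|\eta|^2/2-\mathcal V(\eta)}$ with $\mathcal V$ convex. For such a density the Brascamp–Lieb inequality [14] states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

Permutations of sites with equal labels, together with rotations of $z$, act transitively on the configurations $\omega$. They preserve (A1) when they also act on the Gaussian variables. If $f$ is invariant under this joint action, its conditional law does not depend on $\omega$. Hence, without conditioning,
$$
\operatorname{Var}f\le\mathbb E|\nabla f|^2 ,\tag{A4}
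$$
where the gradient is in the Gaussian variables.

Fix $l\le K-3$ and put $\Delta=x_{l+1}-x_l$. Apply (A4) to
$$
f=\frac1{\delta P}\,z\cdot\Big(\frac{\eta'_{l+2}}{\sqrt{\Delta q_{l+2}}}-\frac{\eta'_{l+1}}{\sqrt{\Delta q_{l+1}}}\Big).
$$
Its variance is at most $2/(\delta^2\epsilon P)$. Integration by parts gives
$$
\mathbb E[f\mid\omega,\mathcal F_l]=\mathbb E[z\cdot M_{l+1}/P\mid\omega,\mathcal F_l],\qquad\mathbb Ef=x_{l+1}.
$$
Since $\mathbb E|M_{l+1}-M_l|^2=P\Delta$, it follows that
$$
\big\|z\cdot M_l/P-x_{l+1}\big\|_{L^2}\le\sqrt\Delta+o(1).\tag{A5}
$$

Next we bound $C_l=\operatorname{Cov}(z\mid\mathcal F_l)$. Reveal level $l+1$ along a Brownian motion with time $\tau\in[0,1]$. Let $Y^\tau$, $M^\tau$ and $C^\tau$ be the corresponding intermediate quantities, so that $M^\tau=\nabla_{h'}Y^\tau$.

Under a step $Y=m^{-1}\ln\mathbb Ee^{mY'}$, the Hessian of $Y$ is the tilted mean of the Hessian of $Y'$ plus $m$ times the tilted covariance of its gradient. All exponents are at least $n$, so induction gives $\nabla_{h'}^2Y^\tau\succeq nC^\tau$. Itô's isometry for the bounded martingale $M^\tau$ now yields
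$$
\epsilon n^2\int_0^1\mathbb E\|C^\tau\|_F^2\,d\tau\le P .
$$
Choose $\tau$ at which the integrand is at most its average. The decomposition $C_l=\mathbb E[C^\tau\mid\mathcal F_l]+\operatorname{Cov}(M^\tau\mid\mathcal F_l)$ gives $\mathbb E\|C_l\|_F\le\sqrt{P/(\epsilon n^2)}+P\Delta$. Hence
$$
\mathbb E\big(z\cdot(z^{(l)}-M_l)\big)^2=\mathbb E\,z^{\mathsf T}C_lz\le P^2(\Delta+o(1)).
$$
Together with (A5), this gives $\|z\cdot z^{(l)}/P-x_l\|_{L^2}\le3\sqrt\Delta+o(1)$.

Insert this in (A2), using $|\sigma\cdot\sigma^{(l)}|\le N$ and $\sum_l\sqrt{x_{l+1}-x_l}\le\sqrt K$. The last two levels contribute an error of at most $2c\delta$. This proves (A3).

### iii. The Cauchy condition

At $t=0$ the layers decouple, so $F(0,p,q)=\Psi_N(p)+\alpha_N\Theta_N(q)$. Both terms are Lipschitz uniformly in $N$, so their pointwise limits are locally uniform.

We use the following equivalence of ensembles. Let $\chi(\lambda)$ be $\ln\mathcal N$ of a one-site partition function tilted by $e^{\lambda S}$, for a statistic $S$. Suppose that $\chi$ is finite near $\lambda$ and differentiable there. Restrict the $L$-site product to configurations whose average of $S$ is within $\eta$ of $\chi'(\lambda)$. Its $\mathcal N$-value is still $(1-o(1))e^{L\chi(\lambda)}$. Indeed, Chernoff's bound makes the two excluded parts exponentially smaller, and $\mathcal N^n$ is subadditive.

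*Visible layer.* Consider $L$ sites with the same label, with magnetization tending to $\bar m$. Put $\chi(\lambda)=\ln\mathcal N[\cosh(\lambda+h_1)]$. We claim that their contribution per site to $\ln\mathcal N$ tends to $\inf_\lambda[\chi(\lambda)-\lambda\bar m]$. The upper bound is Chernoff's.

For the lower bound with $|\bar m|<1$, choose $\lambda$ with $\chi'(\lambda)=\bar m$. Apply the equivalence of ensembles to $(1-\kappa)L$ sites, with $\eta$ much smaller than $\kappa(1-|\bar m|)$. One magnetization in the window carries a polynomial fraction of the total. Freeze the remaining spins so as to reach the prescribed magnetization; they contribute a factor of at least $2^{-\kappa L}$. Then let $\kappa\to0$.

For $\bar m=\pm1$, a single configuration gives the lower bound. Labels carried by $o(N)$ sites contribute $o(N)$.

For $x\in\mathcal X$, put $x_{-1}=0$ and $x_K=1$, and let $\zeta_x=m_j$ on $[x_{j-1},x_j)$. The Cole–Hopf solution of the Parisi equation identifies the limit as
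$$
\Psi_N(cx)+c/2\longrightarrow\Gamma_\pi(\zeta_x).\tag{A6}
$$
By (A2), this limit is $(c\delta/2)$-Lipschitz in each $x_l$.

*Hidden layer.* This computation is the standard spherical one [15]. Use the one-site measure $e^{-Bz^2/2}dz/\sqrt{2\pi}$. Put $B_{K-1}=B$ and $B_{j-1}=B_j-m_j\Delta q_j$. For $B_{-1}>0$, Gaussian integration gives
$$
\chi(B)=-\frac12\ln B+\sum_{j<K}\frac1{2m_j}\ln\frac{B_j}{B_{j-1}} .
$$
This function is convex, by Hölder's inequality, and diverges as $B_{-1}\downarrow0$. At the minimizer of $\chi(B)+B/2$, the equivalence of ensembles restricts $z$ to a thin shell around $|z|^2=P$. The measure of that shell is $e^{-P(B-1)/2+O(\eta P)+o(P)}$. Spherical averages of $e^{h'\cdot z}$ increase with the radius, and changing the radius amounts to rescaling $q$. Therefore
$$
\Theta_N(q)\longrightarrow\Theta(q)=\min_B\vartheta(B,q),\qquad\vartheta(B,q)=\chi(B)+\tfrac12(B-1-q_{K-1}).
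$$

Take $x\in\mathcal X$ with $x_{K-1}<1$. Put $D_l=\int_{x_l}^1\zeta_x$, $u_l=B_lD_l$ and $\ell(u)=u-1-\ln u\ge0$. Direct integration and summation give
$$
2\mathcal E(\zeta_x)=\sum_{j<K}\frac1{m_j}\ln\frac{D_{j-1}}{D_j}+\ln D_{K-1},\qquad
\sum_{j<K}\frac{u_{j-1}-u_j}{m_j}+u_{K-1}=B-q_{K-1}+\delta\,x\cdot q .
$$
Combining these identities,
$$
2\mathcal E(\zeta_x)-\delta\,x\cdot q-2\vartheta(B,q)=\sum_{0\le l<K}\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)\ell(u_l)-\frac1n\ell(u_{-1}).
$$
Choosing $B$ so that $u_{-1}=1$ shows that
$$
\Theta(q)+\tfrac\delta2\,x\cdot q\le\mathcal E(\zeta_x),\qquad\text{with equality for }\ q_l=q_l^*(x):=\int_0^{x_l}D^{-2}.\tag{A7}
$$
To check equality, take $q=q^*(x)$ and $B=1/D_{K-1}$. Then every $u_l$ equals $1$. The right side of the identity and its $B$-derivative both vanish, so this $B$ minimizes the convex function $\vartheta$.

### iv. Two interpolation paths

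Let $q^\epsilon_l=(l+1)\epsilon$. Starting from $(p,q)=(0,q^\epsilon)$ at $t=1$, solve one of the following systems backwards to $t=0$:
$$
\text{(I)}\quad\dot p=-c\bar x,\ \ \dot q=-\frac c{\alpha_N}\,r(t,p,q);\qquad\qquad
\text{(II)}\quad\dot p=-c\,x(t,p,q),\ \ \dot q=-\bar q .
$$
In (I), the vector $\bar x\in\mathcal X$ is prescribed and we set $\bar q=q(0)-q^\epsilon$. In (II), a nonnegative nondecreasing $\bar q$ is prescribed and we set $\bar x=\int_0^1x\,dt\in\mathcal X$.

The vector fields are Lipschitz. As $t$ decreases, all increments $\Delta p_j$ and $\Delta q_j$ are nondecreasing. So the solutions exist, depend continuously on the prescribed vector, and stay where (A3) holds.

By (A2) and (A3),
$$
\frac{dF}{dt}=-\frac\delta2\big(c\,r\cdot x+r\cdot\dot p+\alpha_N\,x\cdot\dot q\big)+O(cK^{-1/2}).
$$
On each path the term $r\cdot x$ cancels. Both paths therefore give the sum rule
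$$
\frac1{nN}\ln\mathbb EZ_{c,\pi}^n=\Gamma_\pi(\zeta_{\bar x})+\alpha\Big[\Theta(\bar q)+\frac\delta2\,\bar x\cdot\bar q\Big]+O(cK^{-1/2}+\alpha K\epsilon)+o(1),\tag{A8}
$$
uniformly for bounded $\bar q$. The expectation on the left is the original, untilted one.

*Upper bound.* Use (I) with $\bar x_{K-1}<1$. By (A7), the main term of (A8) is at most $\Gamma_\pi(\zeta_{\bar x})+\alpha\mathcal E(\zeta_{\bar x})$. Rounding any $\zeta\in\mathcal M_n$ up to the grid $\{m_j\}$ produces such a $\zeta_{\bar x}$. The rounding does not increase $\mathcal E$, and it changes $\Gamma_\pi$ by $O(c/K)$.

*Lower bound.* Choose $\theta<1$ with $\alpha\theta/(1-\theta)\ge c$. Given $x\in\mathcal X$, run (II) with $\bar q=q^*(x\wedge\theta)$. The resulting map $x\mapsto\bar x$ is continuous from $\mathcal X$ to itself. By Brouwer's theorem it has a fixed point.

At that point put $\hat x=\bar x\wedge\theta$. By (A7) and the Lipschitz bound after (A6), the main term of (A8) is at least
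$$
\Gamma_\pi(\zeta_{\hat x})+\alpha\mathcal E(\zeta_{\hat x})+\frac\delta2\sum_l(\bar x_l-\theta)_+(\alpha\bar q_l-c).
$$
If $\bar x_l>\theta$, then $\bar q_l\ge\int_0^\theta(1-x)^{-2}dx\ge c/\alpha$. The last sum is thus nonnegative, and the expression is at least $W_n(c,\pi)$.

Letting $N\to\infty$, then $\epsilon\to0$, then $K\to\infty$ proves convergence to $W_n(c,\pi)$.

### v. Regularity

For $n=1$ or $c=0$, the convergence follows from Stirling's formula. Put $\Lambda_N(n)=N^{-1}\ln\mathbb EZ_{c,\pi}^n$.

The quantity $N\Lambda_N''(n)$ is the variance of $\ln Z_{c,\pi}$ under the law proportional to $e^HZ_{c,\pi}^{n-1}$, with no auxiliary fields. For $n\le1$ the proof of (A4) applies to this law. Since $|\nabla\ln Z_{c,\pi}|^2\le cN$, we obtain $0\le\Lambda_N''\le c$. Also $-\ln2\le\Lambda_N'(0)\le c/2$, and $\Lambda_N$ is $\frac12$-Lipschitz in $c$.

The limit is therefore convex and $C^1$ in $n$. Moreover, convergence holds along every convergent sequence of parameters $(n,c,\pi)$. By compactness, the limit is continuous and the convergence is uniform. ∎

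## Appendix B. Proof of Theorems 1, 3 and 5

We cut the partition function into polynomially many cells and evaluate each by Proposition 1. The argument is written for Boolean weights. For Gaussian weights, take $k=0$ and omit the sup-norm restrictions and Lemma 2.

### i. One cell

Let $s=(\rho,y,\pi)$ be a sector in which $\pi$ is an empirical law of $N$ points. Let $E_s$ be the event that the labels $\varepsilon_i=(\xi_i^1,\dots,\xi_i^k)$ have the empirical law prescribed by $\pi$. Then $\mathbb P(E_s)=e^{-N\mathcal K(s)+o(N)}$, uniformly for fixed $k$. On $E_s$, define the cell
$$
A_s=\big\{\sigma\in\Sigma,\quad z'\in\sqrt N\,y+[0,1]^k,\quad\rho(P-k)-1\le|z''|^2\le\rho(P-k)\big\}.
$$
The Gaussian measure of its $z$-part is $\exp N[\alpha R(\rho)-|y|^2/2+o(1)]$. On the cell, the first $k$ patterns contribute $N\,\mathbb E_\pi[h_y\sigma]+O(\sqrt N)$ to the exponent.

Suppose the remaining patterns are Gaussian. Then monotonicity in the radius and Proposition 1 give
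$$
\frac1N\ln\mathbb E\big[Z[A_s]^n\,\big|\,E_s\big]=nV_n(s)+o(1).\tag{B1}
$$
This is uniform in $n\in[0,1]$ and on compact sets of sectors. By Lemma 2, it also holds for Boolean patterns with $A_s^\circ$ in place of $A_s$. Every sector is a limit of empirical ones, so
$$
\liminf_N\phi_N(n)\ge\sup_s\big[V_n(s)-\mathcal K(s)/n\big].\tag{B2}
$$

### ii. Covering by cells

Fix $L$, an integer $k\ge L$, and $\epsilon>0$. If $|z|^2\le LN$, removing the $k$ largest coordinates leaves $\|z''\|_\infty^2\le LN/k$. There are at most $P^k$ choices for these coordinates, and they are all equivalent in law.

The region $|z|^2>LN$ is controlled by Lemma 1. The part of the ball with $|z''|^2\le\epsilon N$ has expected partition function at most $e^{\beta LN/2}\gamma(|z''|^2\le\epsilon N)$. Its exponential rate tends to $-\infty$ as $\epsilon\to0$.

Apart from these two remainders, $Z$ is bounded by a sum of polynomially many variables $\mathbf 1_{E_s}Z_s$. Here $s$ ranges over a compact set, and $Z_s$ is the partition function on $A_s\cap\{\|z''\|_\infty^2\le LN/k,\ |z|^2\le LN\}$. Lemma 2(a) and (B1) give
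$$
\frac1N\ln\mathbb E[\mathbf 1_{E_s}Z_s^n]\le nV_n(s)-\mathcal K(s)+CL^{3/2}k^{-1/2}+o(1),\qquad0\le n\le1.\tag{B3}
$$
Use the subadditivity of $u\mapsto u^n$. Then let $N\to\infty$, $\epsilon\to0$, $k\to\infty$ and $L\to\infty$, in this order. This gives the upper bound matching (B2).

### iii. Removing the slices

Fix $\rho$ and $y$. The expression
$$
\Gamma_\pi(\zeta)+\alpha\mathcal E(\zeta)+\mathbb E_\pi[h_y\sigma]-\mathcal K(s)/n
$$
is concave and upper semicontinuous in $\pi$, which ranges over a compact convex set. It is convex in $\zeta$, by the joint convexity following (2). Under these hypotheses Fan's minimax theorem [17] exchanges $\sup_\pi$ and $\inf_\zeta$.

Maximizing over the conditional magnetizations gives $\Phi_\zeta(0,h_y(\varepsilon))$, by convex duality. Maximizing over the law of $\varepsilon$ then gives $n^{-1}\ln\mathbb Ee^{n\Phi_\zeta(0,h_y)}$, by the Gibbs variational principle. This proves (6). With $k=0$ it proves (3).

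### iv. The tail

Let $\mathcal I(s)$ denote the braces in (7). If $Z\ge e^{Na}$, then a remainder or one of the terms of stage ii is at least $e^{Na-o(N)}$. Apply Markov's inequality to each term, using (B3) with the best $n$ for that sector. For the remainders use any fixed $n<\min(1,1/\beta)$. This gives the upper bound in (7).

For the lower bound, put $f_s(n)=nV_n(s)$, and call $s$ *good* if $f_s'(1)>a$. For a good sector let $n_0=\inf\{n\in[0,1]:f_s'(n)>a\}$, so that $n_0<1$.

Take $n\in(n_0,1)$, and tilt the law conditioned on $E_s$ by $Z[A_s^\circ]^n$. By (B1) and differentiability, $N^{-1}\ln Z[A_s^\circ]$ converges in probability under the tilt to $f_s'(n)>a$. Undoing the tilt gives
$$
\liminf_N\frac1N\ln\mathbb P(A_N\ge a)\ge-\mathcal K(s)-nf_s'(n)+f_s(n).
$$
As $n\downarrow n_0$, the right side tends to $-\mathcal I(s)$.

It remains to show that good sectors suffice in the infimum. If $s$ is not good, the maximum in (7) is attained at $n=1$. Thus $\mathcal I(s)=a-b(s)$, where
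$$
b(s)=V_1(s)-\mathcal K(s)=\alpha R(\rho)+\frac{\alpha\beta\rho}2-\frac{|y|^2}2+\mathbb E_\pi[h_y\sigma]-\operatorname{KL}(\pi\,\|\,\text{uniform}).
$$
There is a continuous path from $s$ along which $b$ is nondecreasing and which ends with $V_1>a$.

- If $\beta\ge1$, increase $\rho$.
- If $\beta<1$, first move $\pi$ linearly to the maximizer $\pi\propto e^{h_y\sigma}$. The last three terms of $b$ become $\sum_j[\ln\cosh(\sqrt\beta\,y_j)-y_j^2/2]$. Next shrink $y$ to $0$, keeping $\pi$ optimal. Finally move $\rho$ to $1/(1-\beta)$. At the end, $V_1=A^A>a$.

The endpoint is good, because $f_s'(1)\ge f_s(1)$ by convexity. Before the path first meets the good sectors, $\mathcal I=a-b$ is nonincreasing. Since $\mathcal I$ is continuous, for every $\eta>0$ some good sector has $\mathcal I\le\mathcal I(s)+\eta$. ∎

## Appendix C. Proof of Theorem 2(a)

The functional in (3) is convex in $\zeta$, so a first-order condition suffices for optimality. We reduce that condition to a differential inequality along the replica symmetric diffusion. Throughout, $1/2\le n<1$.

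### i. The differential inequality

Fix $p\ge0$ and define
$$
v(s,h)=\begin{cases}\partial_h\,\frac1n\ln\mathbb E\cosh^n(h+\sqrt{p-s}\,g),&s\le p,\\[2pt]\tanh h,&s\ge p.\end{cases}
$$
Let $X$ start at $0$, with unit diffusion coefficient and with drift $nv$ before time $p$ and $v$ afterwards. Put $\mathcal Q(s)=\mathbb Ev(s,X_s)^2$. Then $\mathcal Q(p)=Q(p)$, and Itô's formula gives $\mathcal Q'(s)=\mathbb E(\partial_hv)^2$.

**Lemma 3.** *For all $s>0$ we have $s\,\mathcal Q'(s)\le\mathcal Q(s)$.*

**Proof.** Primes on functions of $h$ denote $h$-derivatives.

We first recall a sign-preservation argument familiar from the GHS inequality [16]. Let $L_b(\tau,h)=\ln\mathbb E\cosh^b(h+\sqrt\tau g)$. The function $w=L_b'''$ is bounded and odd, and solves
$$
\partial_\tau w=\tfrac12w''+L_b'\,w'+3L_b''\,w ,
$$
whose coefficients are bounded. By the maximum principle on the half-line, $w$ keeps on $h>0$ its initial sign, which is that of $-b$.

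For $s\le p$, put $\tau=p-s$. Taking $b=n$ shows that $v$ is concave on $h\ge0$. A Gaussian shift gives
$$
\operatorname{artanh}v=h+\tfrac12\big[L_{n-1}(\tau,h+\tau)-L_{n-1}(\tau,h-\tau)\big].
$$
The function $L_{n-1}$ is even and nonincreasing on $h\ge0$. Taking $b=n-1$ shows that $L_{n-1}''$ is nondecreasing there. Hence $\operatorname{artanh}v$ is convex and at most $h$ on $h\ge0$. The same three properties are immediate for $s\ge p$.

For $h>0$ they give
$$
\frac vh\ge v'\ge(1-v^2)\frac{\operatorname{artanh}v}h\ge(1-v^2)\frac vh .
$$
We also have $2v^3\le\operatorname{artanh}v\le h$. To check the first inequality, note that the difference vanishes at $0$ and has its only interior local minimum at $v^2=(3+\sqrt3)/6$. There $\operatorname{artanh}v>1.412$ and $2v^3<1.401$. Consequently
$$
\Big(\frac vh-v'\Big)^2\le\frac{v^6}{h^2}\le\frac{v^3}{2h}\le\frac{nv^3}h.\tag{C1}
$$

By Girsanov's theorem, the density of $X_s$ is proportional to $e^{-h^2/(2s)+J(h)}$ with $J$ even. We claim that $J'\ge nv$ on $h>0$. For $s\le p$ there is equality. For $s>p$, put $\theta=p/s$ and $\kappa^2=p(1-\theta)$. Then
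$$
e^{J(h)}\propto\cosh h\;\mathbb E\cosh^{n-1}(\theta h+\kappa g)
=\cosh h\,\cosh^{n-1}(\theta h)\;\mathbb E\big(\cosh\kappa g+\tanh(\theta h)\sinh\kappa g\big)^{n-1}.
$$
The last expectation is an even convex function of $\tanh(\theta h)$, so it is nondecreasing for $h>0$. Hence $J'\ge\tanh h-(1-n)\theta\tanh(\theta h)\ge n\tanh h$, as claimed.

Now integrate by parts with the odd function $v^2/h$, evaluating at $h=X_s$:
$$
\mathbb Ev^2=s\,\mathbb E\Big[\Big(\frac{v^2}h\Big)'+J'\frac{v^2}h\Big]
\ge s\,\mathbb E\Big[v'^2-\Big(\frac vh-v'\Big)^2+\frac{nv^3}h\Big]\ge s\,\mathbb Ev'^2 .
$$
The last step is (C1). ∎

Thus $\mathcal Q(s)/s$ is nonincreasing. The same is true of $Q(p)/p$. Indeed, with $S=\operatorname{sech}^2X_p\in[0,1]$, differentiating the definition of $Q$ gives
$$
Q'(p)-\mathbb ES^2=(1-n)\Big[-2\,\mathbb ES+\frac{4-n}2\,\mathbb ES^2+\frac n2(\mathbb ES)^2\Big]\le0 ,
$$
and Lemma 3 at $s=p$ gives $p\,\mathbb ES^2\le Q(p)$.

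### ii. Optimality at fixed $\rho$

From (4),
$$
\partial_xU=\frac{1-n}2\Big[\frac{\alpha x}{(1-x)(1-(1-n)x)}-c\,Q(cx)\Big].\tag{C2}
$$
The bracket divided by $x$ increases strictly from $\alpha-c^2$ to $+\infty$. So $U(\rho,\cdot)$ has a unique minimizer $x_*$, and $x_*=0$ exactly when $c^2\le\alpha$.

Let $\zeta_*$ be the corresponding step function, let $D_*(x)=\int_x^1\zeta_*$, and take $p=cx_*$ in stage i. For $\zeta\in\mathcal M_n$, use in (2) the control that is optimal for $\zeta_*$. The martingale property and the convexity of $\ln\cosh$ and of $D\mapsto1/D$ give
$$
\Phi_\zeta(0,0)+\alpha\mathcal E(\zeta)-\Phi_{\zeta_*}(0,0)-\alpha\mathcal E(\zeta_*)
\ge\frac12\int_0^1(\zeta-\zeta_*)(x)\Big[c\,\mathcal Q(cx)-\alpha\int_0^xD_*^{-2}\Big]dx .
$$
By Lemma 3, this bracket divided by $x$ is decreasing. If $x_*>0$, it vanishes at $x_*$, by (C2). If $x_*=0$, it starts from $c^2-\alpha\le0$.

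The bracket is therefore nonnegative before $x_*$ and nonpositive afterwards. The same holds for $\zeta-\zeta_*$, so the integral is nonnegative. We conclude that
$$
\phi^G(n)=\sup_\rho\min_xU(\rho,x).
$$

### iii. Extremization

We have $\psi(p)/p\to-(1-n)/2$ as $p\to\infty$. Since $n\beta<1$, a fixed $x$ close to $1$ makes $U(\rho,x)\to-\infty$ as $\rho\to0$ and as $\rho\to\infty$. The supremum is therefore attained.

The minimizer $x=x_*$ is unique, so the envelope theorem gives $\partial_\rho U=0$ at a maximizing $\rho$. With $p=cx$ and $q=Q(p)$, this condition and (C2) read
$$
\frac1\rho=1-\beta+(1-n)\beta xq,\qquad\beta\rho q=\frac x{(1-x)(1-(1-n)x)} .
$$
They imply $\rho(1-x)=1/d_1$ and $\rho(1-(1-n)x)=1/d_0$. In particular $d_0,d_1>0$. Substitution gives (5) and $U=\mathcal R(q,p)$.

For $q>0$, the system (5) becomes $p/Q(p)=\alpha\beta^2/(d_0d_1)$. The left side is nondecreasing in $p$ and at least $1$. The right side is strictly decreasing on the interval where $d_0,d_1>0$. So there is at most one such solution.

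If $\beta(1+\sqrt\alpha)\le1$, the right side is less than $1$ and there is no such solution. Then $x=0$ and $\phi^G(n)=A^A$.

Conversely, $x=0$ forces $\rho=1/(1-\beta)$ and $c^2\le\alpha$, that is, $\beta(1+\sqrt\alpha)\le1$. Outside this region, therefore, $x>0$ and $\phi^G(n)<U(\rho,0)\le A^A$. ∎

## Appendix D. Proof of Theorem 2(b)

For $n>1$, a generic external field makes the overlap concentrate, as in the Sherrington–Kirkpatrick case [9]. Adding hidden units one at a time then gives a Hamilton–Jacobi equation in the load.

### i. Concentration of the overlap

Add $\sqrt p\,\eta\cdot\sigma$ to the exponent, with $\eta$ standard Gaussian. Define
$$
f_N(P/N,p)=\frac1{nN}\ln\mathbb EZ^n-\frac p2 ,
$$
and interpolate linearly in the first variable. Let $\langle\cdot\rangle_n$ average over Gibbs replicas and over the disorder tilted by $Z^n$. Put $q_{ab}=\sigma^a\cdot\sigma^b/N$ and $\kappa=(n-1)/2$. Then
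$$
f_N(0,p)=\psi(p),\qquad\partial_pf_N=\kappa\langle q_{12}\rangle_n\in[0,\kappa].
$$
With $u=\sqrt p$, we have $\partial_u^2\ln\mathbb EZ^n\ge n\operatorname{Var}_n(\eta\cdot\sigma)$. Thus $f_N+p/2$ is convex in $u$. Moreover $\int\operatorname{Var}_n(\eta\cdot\sigma)\,du=O(N)$ over bounded intervals, uniformly in $P$.

Gaussian integration by parts gives
$$
\frac{\operatorname{Cov}_n(q_{12},\eta\cdot\sigma^1)}{Nu}
=\big[\langle q_{12}^2\rangle_n-\langle q_{12}q_{13}\rangle_n\big]+(n-1)\big[\langle q_{12}q_{13}\rangle_n-\langle q_{12}\rangle_n^2\big].
$$
Both brackets are nonnegative, and their sum is $\operatorname{Var}_nq_{12}$. By Cauchy–Schwarz, this variance tends to $0$ locally in $L^1(d\alpha\,dp)$.

### ii. Adding a hidden unit

A new unit multiplies $Z$ by the Gibbs average of $e^{\beta T(\sigma)^2/2}$, where $T(\sigma)=\xi^{P+1}\cdot\sigma/\sqrt N$. The covariance of the Gaussian process $T$ is the overlap.

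Suppose the overlap concentrates at $q$. For bounded continuous $\varphi$, the Gibbs average of $\varphi(T)$ then converges in moments to $\mathbb E_{g'}\varphi(\sqrt q\,g+\sqrt{1-q}\,g')$. By Jensen's inequality, the $L^n$ error made in truncating $e^{\beta T^2/2}$ is at most the corresponding error for one standard Gaussian. That error tends to $0$ because $n\beta<1$.

The new unit therefore multiplies $\mathbb EZ^n$ by $e^{nG(q)+o(1)}$. In all cases the factor lies between $1$ and $(1-n\beta)^{-1/2}$, so the functions $f_N$ are uniformly Lipschitz.

Let $f$ be a locally uniform subsequential limit. Convexity in $\sqrt p$ gives $\partial_pf_N\to\partial_pf$ almost everywhere. Hence
$$
\partial_\alpha f=\mathcal H(\partial_pf)\ \text{ a.e.},\qquad f(0,p)=\psi(p),\qquad\mathcal H(v)=G(v/\kappa).\tag{D1}
$$
On $[0,\kappa]$ the function $\mathcal H$ is convex, nondecreasing and Lipschitz, with some constant $\ell>0$.

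### iii. Identification of the limit

Set
$$
\tilde f(\alpha,p)=\max_{0\le v\le\kappa}\Big\{pv+\inf_{p'\ge0}[\psi(p')-p'v]+\alpha\mathcal H(v)\Big\}.
$$
As a maximum of affine solutions, $\tilde f$ solves the equation wherever it is differentiable. Its initial value is $\psi$, because $\psi$ is convex with slopes in $[0,\kappa]$. Also $\tilde f+p/2$ is convex in $\sqrt p$. We prove $f\le\tilde f$ using only properties that the two functions share, so equality follows.

Let $f^\epsilon$ be a mollification of $\tilde f$ over shifts in $[0,\epsilon]^2$. By Jensen's inequality, $\partial_\alpha f^\epsilon\ge\mathcal H(\partial_pf^\epsilon)$. For $\theta>0$, the function
$$
f-f^\epsilon-\theta(p+1/p)-2\ell\theta\alpha
$$
attains its maximum on $[0,\alpha_0]\times(0,\infty)$.

Suppose the maximum has $\alpha>0$. By convexity in $\sqrt p$, the derivative $\partial_pf$ exists at that point, is the limit of $\partial_pf$ at nearby points, and is at most $\partial_pf^\epsilon+\theta$. Then (D1) gives $\partial_\alpha f\le\partial_\alpha f^\epsilon+\frac32\ell\theta$ almost everywhere nearby. Decreasing $\alpha$ would increase the function, which contradicts maximality.

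The maximum therefore has $\alpha=0$. Letting $\theta,\epsilon\to0$ gives $f\le\tilde f$. All subsequential limits thus equal $\tilde f$, and $\tilde f(\alpha,0)=\max_q\inf_p\mathcal R(q,p)$. ∎
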